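# Collective decision-making under an average-degree budget: when switching networks outperform static ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Groups often choose between two options while the links among their members are costly and changing. In the model of Liu and Chen, individuals weigh an option's intrinsic value against its social appeal, and under weak selection a switching network acts only through its time-averaged degree. We ask whether, at an arbitrary selection intensity, exogenous switching can give a target option a higher frequency than static networks can reach with the same average degree. We compare weighted undirected networks of all sizes and assume that the target has positive social appeal. We prove that switching has an advantage, for some intensity and budget, if and only if value and appeal rank the options in strictly opposite orders. Otherwise the static and dynamic optima coincide, and we give their common value. For an inferior but more appealing target, we find both optima in the strong-selection limit. If its rival has no social appeal, we also find the dynamic optimum at every intensity. In that case switching has an advantage exactly when the budget is below the weak-selection threshold and the intensity times the value gap exceeds a constant close to 2.77.

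## 1. Introduction

Committees, animal groups and robot swarms reach decisions through many small revisions of individual choices. Each revision depends on the merits of the options and on what neighbors have chosen. Introspection dynamics [2], which for two options coincides with the logit rule [3], is a standard description of this process. Since links take time or energy to maintain, a designer needs to know how to use a limited amount of interaction.

One possibility is to let the network change. Switching can lower the cost of control [4], and it can promote cooperation even when each network alone inhibits it [5]. Closest to our question, Zhang and Strogatz built temporal networks that synchronize oscillators better than optimal static networks with the same coupling budget [6]. Equal-cost advantages have also been reported for information transport in brain networks [7].

For logit dynamics, the design results we know concern static graphs. Zhang and Vasconcelos [8] and Wang, Akyol and Vasconcelos [9] studied the probability of consensus for a fixed number of edges. The latter found regular graphs optimal in weak-selection and large-network approximations. For Ising ferromagnets with nonnegative fields, Thompson bounded the magnetization by its mean-field value [10], and Carlson et al. obtained the sharp bound for a uniform field and a given maximum degree [11].

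Recently, Liu and Chen combined intrinsic value and social influence in a single perceived utility [1]. They showed that, to first order in the selection intensity, a switching network performs exactly like a static one of the same average degree. Their result leaves open whether switching is a real resource in this model. Can a switching network beat the *best* static network of the same average degree?

We answer this question for weighted undirected networks of arbitrary size, exogenous switching, and a target option $A$ with positive social appeal. There are three contributions.

(1) When value and appeal do not conflict, we prove that switching gives no advantage at any intensity or budget, and we determine the optimum. This covers all parameters with equal strengths of social influence for the two options.

(2) When value and appeal conflict, we prove that switching between two networks beats the static optimum for suitable intensities and budgets. For an inferior but more appealing target, we determine both optima in the strong-selection limit.

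(3) When only the inferior option has social appeal, we determine the dynamic optimum at every intensity and the exact region in which it exceeds the static one.

Section 2 describes the model and the budget. Sections 3 and 4 treat agreement and conflict between value and appeal. Section 5 discusses the results, and Appendix A contains the proofs.

## 2. Evolutionary model with an average-degree budget

We use the model of [1]. A population of $N$ individuals occupies an undirected graph with weights $\omega_{ij}\ge0$ and no loops. The degrees are $d_i=\sum_j\omega_{ij}$, with average $\bar d$. We write $s_i=1$ if individual $i$ holds $A$ and $s_i=0$ if it holds $B$.

The options have intrinsic values $\Pi_A,\Pi_B>0$ and social appeals $\alpha_A=k_A\Pi_A$ and $\alpha_B=k_B\Pi_B$. Throughout, $k_A>0$ and $k_B\ge0$. The perceived utilities are
$$U_i(A)=\Pi_A+\alpha_A\sum_j\omega_{ij}s_j,\qquad U_i(B)=\Pi_B+\alpha_B\sum_j\omega_{ij}(1-s_j).$$
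In each step a uniformly chosen individual revises its option. It takes $A$ with probability $\sigma(\beta[U_i(A)-U_i(B)])$, where $\sigma(z)=1/(1+e^{-z})$ and $\beta>0$ is the selection intensity.

**Table 1.** Derived parameters.

| Parameter | Meaning |
|---|---|
| $\Delta=\Pi_B-\Pi_A$, $D=\beta\Delta$ | value gap and its scaled form |
| $\theta=\alpha_B/(\alpha_A+\alpha_B)$ | relative appeal of $B$ |
| $w_{ij}=\beta(\alpha_A+\alpha_B)\omega_{ij}$ | scaled weight |
| $d$, $c=\beta(\alpha_A+\alpha_B)d$ | degree budget and its scaled form |
| $r(x)=\sigma(x-D)$ | response to social input $x$ |
| $p_0=r(0)$ | frequency of $A$ among isolated individuals |
| $d^*=2\Delta/(\alpha_A-\alpha_B)$ | weak-selection threshold of [1], for $\alpha_A\ne\alpha_B$ |

In this notation, the revising individual takes $A$ with probability
$$r(X_i),\qquad X_i=\sum_jw_{ij}(s_j-\theta).\tag{1}$$
On a static network the stationary law is proportional to $e^{\phi(\mathbf s)}$ [1], where
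$$\phi(\mathbf s)=-D\sum_is_i+\sum_{i<j}w_{ij}(s_i-\theta)(s_j-\theta).\tag{2}$$
We denote the stationary mean of $f_A=N^{-1}\sum_is_i$ by $\bar f_A$.

A dynamic network consists of graphs $G_1,\dots,G_L$ with expected durations $t_\delta>1$. After each revision it leaves $G_\delta$ with probability $1/t_\delta$, for a uniformly chosen other graph. Its average degree is $\langle d\rangle=\sum_\delta t_\delta\bar d^{(\delta)}/\sum_\delta t_\delta$, and its stationary frequency is $\langle f_A\rangle$. Static networks are included as the case $L=1$. We compare
$$F_{\rm st}(c)=\sup\{\bar f_A:\bar d\le d\},\qquad F_{\rm dy}(c)=\sup\{\langle f_A\rangle:\langle d\rangle\le d\},\tag{3}$$
where the suprema run over all population sizes. Clearly $F_{\rm st}\le F_{\rm dy}$.

For $d>0$, requiring connected graphs changes neither supremum, because a small perturbation of the weights connects the graphs within the budget. Disjoint unions average both degrees and frequencies. Hence $F_{\rm st}$ is nondecreasing and concave, with $F_{\rm st}(0)=p_0$.

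We say that value and appeal *conflict* if $(\Pi_A-\Pi_B)(\alpha_A-\alpha_B)<0$, and that they *agree* otherwise.

## 3. Optimal collective outcomes when value and appeal agree

A switching network can first make some individuals reliable and then move links toward them. Its stationary law generally has no form like Eq. (2). Nevertheless, this freedom brings no gain when value and appeal agree.

**Theorem 1.** *Suppose that value and appeal agree. Then $F_{\rm dy}(c)=F_{\rm st}(c)$ for all $\beta>0$ and $c>0$.*

*(i) If $\Pi_A\ge\Pi_B$ and $\alpha_A\ge\alpha_B$, with at least one inequality strict, the common value is $\min_{\mu\ge p_0}\{\mu+\Lambda(\mu)c\}$, where*
$$\Lambda(\mu)=\frac12\sup_{x,y>0}\left[\frac{r(x)-\mu}{x}\,(r(y)-\theta)+\frac{r(y)-\mu}{y}\,(r(x)-\theta)\right].\tag{4}$$
*It is approached by disjoint unions of evenly weighted complete bipartite graphs and isolated individuals.*

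*(ii) If $\Pi_A\le\Pi_B$ and $\alpha_A\le\alpha_B$, the common value is $p_0$.*

**Remark 1.** Theorem 1 reduces an optimization over all graphs and durations to one over three real numbers. The upper bounds, proved in Appendix A, do not use the Markov property of the switching. They apply to every network sequence that is independent of the revisions, including periodic and bursty ones.

If $k_A=k_B$, appeal is proportional to value, which gives the following consequence.

**Corollary 1.** *If the options have the same strength of social influence, then $F_{\rm dy}=F_{\rm st}$ at every intensity and budget.*

## 4. Optimal collective outcomes when value and appeal conflict

### 4.1. Network transition process

All our dynamic constructions use one protocol. Part of the population is active, and the rest is isolated. In $G_1$ the active individuals form disjoint pairs, with a weight that makes each pair favor $A$. In $G_2$ they form an evenly weighted complete graph. The population spends almost all its time in $G_2$.

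The complete graph can hold a high frequency of $A$ for a long time even when its own stationary law favors $B$. This is the classical metastability of mean-field ferromagnets [12]. Rare visits to $G_1$ restore the metastable state at a negligible average cost.

### 4.2. Theoretical analysis

There are two kinds of conflict, and $d^*>0$ in both.

**Theorem 2.** *(i) Let $\Pi_A<\Pi_B$ and $\alpha_A>\alpha_B$. For fixed $d>0$,*
$$\lim_{\beta\to\infty}F_{\rm st}=\min\left\{1,\frac{(\alpha_A-\alpha_B)d}{2\Delta}\right\},\qquad \lim_{\beta\to\infty}F_{\rm dy}=\min\left\{1,\frac{\alpha_Ad}{\Delta}\right\}.\tag{5}$$

*(ii) Let $\Pi_A>\Pi_B$ and $\alpha_A<\alpha_B$. For all $\beta$ and $d$,*
$$F_{\rm st}\le1-\tfrac14\sigma(D-2\beta\alpha_Ad^*).\tag{6}$$
*If $\beta|\Delta|>\log(\alpha_B/\alpha_A)$, then $F_{\rm dy}\to1$ as $d\to\infty$.*

**Remark 2.** In Eq. (5), the static optimum depends on the difference of the appeals, whereas the dynamic optimum does not depend on $\alpha_B$. In this limit, switching multiplies the effective budget by $2\alpha_A/(\alpha_A-\alpha_B)$, which can be arbitrarily large.

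Theorems 1 and 2 together answer our question.

**Corollary 2.** *Let $k_A>0$. There exist $\beta,d>0$ with $F_{\rm dy}>F_{\rm st}$ if and only if*
$$(\Pi_A-\Pi_B)(k_A\Pi_A-k_B\Pi_B)<0.$$

We next locate the onset of the advantage when $k_B=0$ and $\Pi_A<\Pi_B$. For $p_0\le p<1$ and $x>0$, put
$$x(p)=D+\log\frac p{1-p},\qquad C(p)=\frac{x(p)}p,\qquad b(x)=\frac1x-\frac1{e^x-1}.$$
Here $C(p)$ is the scaled degree at which $p$ solves the mean-field equation $p=r(cp)$. Appendix A shows that $b(x(p))=2(1-p)$ has a unique root $p_1\in(p_0,1)$, and that $C$ increases on $[p_1,1)$. Let $c_1=C(p_1)$. Finally, let $v_c$ be the unique positive root of
$$\frac{\hat x}{e^{\hat x}-1}+\frac{2v}{\sinh v}=1,\qquad \hat x=\frac{2v}{1-e^{-v}},\tag{7}$$
and put $D_c=v_c\coth(v_c/2)\approx2.77$.

**Theorem 3.** *Let $k_B=0$ and $\Pi_A<\Pi_B$. For all $\beta>0$ and $c>0$,*
$$F_{\rm dy}(c)=\begin{cases}p_0+(p_1-p_0)\,c/c_1,&c\le c_1,\\ \text{the root }p\in[p_1,1)\text{ of }C(p)=c,&c\ge c_1.\end{cases}\tag{8}$$
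*Moreover, $F_{\rm dy}(c)>F_{\rm st}(c)$ if and only if $\beta\Delta>D_c$ and $d<d^*$.*

**Remark 3.** The threshold $d^*$ was derived in [1] from a first-order expansion in $\beta$. Theorem 3 gives it an exact role at finite intensity. Once $\beta\Delta>D_c$, switching has an advantage for precisely those budgets at which that expansion predicts the defeat of $A$.

**Corollary 3.** *If $k_B=0$, then $F_{\rm dy}(c)\le F_{\rm st}(2c)$ at every intensity and budget. No factor smaller than $2$ works for all such parameters.*

### 4.3. Numerical examples

The following values come from evaluating the formulas above. Take $\Pi_A=10$, $\Pi_B=12$, $k_A=0.15$ and $k_B=0.1$, as in [1]. At budget $d=4$, Eq. (5) gives a limiting optimum of $0.3$ for static networks and $1$ for dynamic networks.

For $k_B=0$ and $D=2$, we have $p_1\approx0.885$ and $c_1\approx4.57$, and the two optima coincide. For $D=4$, we have $p_1\approx0.924$ and $c_1\approx7.03$, and switching has an advantage exactly for $0<c<8$.

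## 5. Discussion

A comparison of a dynamic network with its own configurations may credit switching with a gain that a better static design could also achieve. Comparing optima at equal cost removes this ambiguity. In the model of Liu and Chen, a gain can then remain only when intrinsic value and social appeal conflict. Our protocol obtains it by keeping the population in a state that is locally stable but rare in equilibrium. When only the inferior option has social appeal, no schedule improves on this protocol.

Some values remain undetermined. In the region where Theorem 3 gives a strict advantage, we have not found $F_{\rm st}$ at finite $\beta$. For conflicting parameters with $k_B>0$, we have not found the exact onset of the advantage. Our comparison also allows arbitrary weights and population sizes, so it does not exclude an advantage among unweighted graphs or at a fixed small $N$. Finally, networks that respond to the current choices fall outside our upper bounds.

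## Appendix A

### Derivation details for an upper bound on dynamic networks

By ergodicity, $\langle f_A\rangle$ is the long-run mean frequency from any initial law. We start from independent choices, each equal to $A$ with probability $p_0$, and condition on the whole network sequence. Let $m_i(t)=\mathbb E s_i(t)$, and let $c(t)$ be the scaled average degree at step $t$.

The following lemma uses a storage function, a device used in control theory to prove that steady operation is optimal [13].

**Lemma 1.** *Let $R:[0,\infty)\to[\theta,1]$ be concave, nondecreasing and Lipschitz, with $R(0)=p_0$. Suppose that, along every network sequence, $m_i(t)\ge\theta$ and $\mathbb E\,r(X_i(t))\le R(\mathbb EX_i(t))$ for all $i,t$. For $\mu\ge p_0$, put*
$$u=R-\theta,\qquad g(x)=\sup_{y>x}\frac{R(y)-\mu}y,\qquad K(x,y)=g(x)u(y)+g(y)u(x).$$
*If $K\le2\lambda$ on $[0,\infty)^2$, then $F_{\rm dy}(c)\le\mu+\lambda c$ for every $c$.*

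*Proof.* The function $g$ is bounded, nonnegative and nonincreasing, and $R(x)-\mu\le xg(x)$ for $x\ge0$. Define nonnegative numbers by $\xi_i(0)=0$ and
$$x_i(t)=\sum_jw_{ij}(t)\,u(\xi_j(t)),\qquad \xi_i(t+1)=\Big(1-\frac1N\Big)\xi_i(t)+\frac1Nx_i(t).$$
We claim that $m_i(t)\le R(\xi_i(t))$. This holds at $t=0$. If it holds at $t$, then $0\le\mathbb EX_i(t)\le x_i(t)$. Eq. (1) and concavity give
$$m_i(t+1)\le\Big(1-\frac1N\Big)R(\xi_i(t))+\frac1NR(x_i(t))\le R(\xi_i(t+1)).$$

Let $\Gamma(x)=\int_0^xg$. Since $g$ is nonincreasing,
$$N[\Gamma(\xi_i(t+1))-\Gamma(\xi_i(t))]\le g(\xi_i)(x_i-\xi_i)\le g(\xi_i)x_i-(m_i-\mu),$$
where the terms on the right are evaluated at time $t$. The weights are symmetric, so
$$\sum_ig(\xi_i)x_i=\frac12\sum_{i,j}w_{ij}K(\xi_i,\xi_j)\le\lambda Nc(t).$$
Summing over $i$ and $t<T$, and using $\Gamma\ge0=\Gamma(0)$, we obtain
$$\sum_{t<T}\mathbb Ef_A(t)\le\sum_{t<T}(\mu+\lambda c(t)).$$
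Average over the network sequence, divide by $T$, and let $T\to\infty$. ∎

### Derivation details for the two-network protocol

We use the law of large numbers for population chains [14, 15]. Suppose that a chain of proportions has jumps $O(1/N)$ and mean jump $N^{-1}(V(z)+o(1))$, uniformly in $z$, with $V$ Lipschitz. Measure time in units of $N$ steps. Then the chain follows $\dot z=V(z)$ in probability, uniformly over bounded time intervals and initial states.

**Lemma 2.** *Let $0<a<p<1$, $\kappa>0$ and $0<\rho\le1$. Suppose that $r(\kappa(z-\theta))>z$ for $a\le z<p$, and that $\theta<1/2$ or $p_0>a$. Then $F_{\rm dy}(c)\ge\rho p+(1-\rho)p_0$ for every $c>\rho\kappa$.*

*Proof.* Choose a scaled weight $w$ for which an isolated pair has stationary frequency above $a$. If $p_0>a$, take $w=0$. If $\theta<1/2$, any large $w$ works by Eq. (2).

Take $n=2\lfloor\rho N/2\rfloor$ active individuals. Let $G_1$ match them with scaled weight $w$, and let $G_2$ join every two of them with scaled weight $\kappa/n$. Set $t_1=NT$ and $t_2=NT^2$. The scaled average degree is at most $\rho(w+T\kappa)/(1+T)$, which is below $c$ for large $T$.

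In $G_1$, the proportions of the four pair states follow in the limit the forward equation of a fixed irreducible chain. Hence there is a time $\tau_1$ after which the limiting active frequency exceeds $a$, from any start. In $G_2$, the limiting equation is $\dot z=r(\kappa(z-\theta))-z$. Given $0<\varepsilon<p$, all its solutions with $z(0)\ge a$ exceed $p-\varepsilon$ after some common time $\tau_2$.

In stationarity the current graph is $G_2$ with probability $T/(1+T)$. Given this, the age of the current spell and the length of the preceding spell are independent geometric variables. After division by $N$, they converge to exponential variables with means $T^2$ and $T$. As $N\to\infty$, the lower limit of the stationary active frequency is therefore at least
$$\frac T{1+T}\,e^{-\tau_1/T-\tau_2/T^2}(p-\varepsilon).$$
Isolated individuals have frequency $p_0$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

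### Proof of Theorem 1

**Part (i), upper bound.** Here $D\le0$ and $\theta\le1/2$, and $r$ is concave on $[0,\infty)$. We verify the hypotheses of Lemma 1 with $R=r$, which amounts to a time-dependent version of Thompson's bound [10].

Run two copies $\mathbf s,\mathbf s'$ with the same networks and the same revising individuals. For each choice, use a uniform variable $Z$ in the first copy and $1-Z$ in the second. Treat the initial choices as revisions with zero input.

We claim that $s_j+s_j'\ge1$ always. If this holds before a revision, then $Y=X_i-D$ and $Y'=X_i'-D$ satisfy
$$Y+Y'=\sum_jw_{ij}(s_j+s_j'-2\theta)-2D\ge0.$$
Thus $\sigma(Y)+\sigma(Y')\ge1$, and at least one copy chooses $A$. This proves the claim. The copies have the same law, so $m_j(t)\ge1/2\ge\theta$.

For $y\ge0$ and real $z$,
$$\tanh(y+z)+\tanh(y-z)=\frac{2\sinh2y}{\cosh2y+\cosh2z}\le2\tanh y.$$
Hence $\sigma(Y)+\sigma(Y')\le2\sigma((Y+Y')/2)$. Jensen's inequality on $[0,\infty)$ gives $\mathbb E\sigma(Y)\le\sigma(\mathbb EY)$, as required.

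To bound $K(x,y)$, choose $x_n>x$ and $y_n>y$ along which the suprema defining $g(x)$ and $g(y)$ are approached. Since $g\ge0$ and $u$ is bounded and nondecreasing,
$$K(x,y)\le\liminf_n\,[g(x)u(y_n)+g(y)u(x_n)]\le2\Lambda(\mu).$$
Lemma 1 now gives
$$F_{\rm dy}(c)\le\mu+\Lambda(\mu)c\qquad(\mu\ge p_0).\tag{A.1}$$

**Part (i), static construction.** Fix $x,y>0$ and put
$$S=\frac{u(y)}x+\frac{u(x)}y,\qquad \nu_1=\frac{u(y)}{xS},\qquad \nu_2=\frac{u(x)}{yS}.$$
Take a complete bipartite graph whose class proportions tend to $\nu_1,\nu_2$, and spread total scaled weight $N/S$ evenly over its edges. Its scaled average degree is $2/S$. Let $H$ be the binary entropy. By Eq. (2) and Stirling's formula, the two class frequencies concentrate as $N\to\infty$ on the maximizers of
$$\sum_{k=1}^2\nu_k[H(z_k)-Dz_k]+S^{-1}(z_1-\theta)(z_2-\theta).$$

In the variables $z_k-1/2$, this function consists of even terms, a positive multiple of their product, and linear terms. The linear coefficients are $-D\nu_k+(1/2-\theta)/S>0$. Replacing these variables by their absolute values shows that every maximizer has $z_1,z_2\ge1/2$. The entropy makes it interior, so it solves
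$$z_1=r\Big(\frac{x(z_2-\theta)}{u(y)}\Big),\qquad z_2=r\Big(\frac{y(z_1-\theta)}{u(x)}\Big).$$
Both maps are increasing and concave on $[1/2,1]$, with values above $1/2$. Their composition therefore has only one fixed point there, and the maximizer is $(r(x),r(y))$. The frequency tends to $f=\nu_1r(x)+\nu_2r(y)$, and
$$\frac{f-\mu}{2/S}=\frac12\left[\frac{r(x)-\mu}xu(y)+\frac{r(y)-\mu}yu(x)\right].\tag{A.2}$$

Let $F_0$ be the static optimum restricted to disjoint unions of evenly weighted complete bipartite graphs and isolated individuals. It is concave and nondecreasing. At any $c>0$ it has a supporting line with intercept $\mu\ge p_0$ and slope $\lambda\ge0$. This line lies above every point $(2/S,f)$, so Eq. (A.2) gives $\Lambda(\mu)\le\lambda$. By Eq. (A.1),
$$F_0(c)\le F_{\rm st}(c)\le F_{\rm dy}(c)\le\mu+\Lambda(\mu)c\le\mu+\lambda c=F_0(c).$$

**Part (ii).** Here $D\ge0$ and $\theta\ge1/2$. We adapt the Moore–Shannon inequality [16]. Fix the networks, the order of revisions, an individual $i$ and a time $t$. Let $P(D)=\Pr(s_i(t)=1)$, with $w$ and $\theta$ held fixed. At $D=0$, the coupling above preserves $s_j+s_j'\le1$, so $P(0)\le1/2$.

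The initial choices and the revisions form a finite sequence of binary choices $\epsilon_k$. Let $v_k$ be the probability of $\epsilon_k=1$ given the earlier choices. Let $\delta_k$ be the increase in the conditional probability of $s_i(t)=1$ when $\epsilon_k$ is changed from $0$ to $1$. The rule (1) is increasing in the state, so $0\le\delta_k\le1$.

The $k$th choice contributes $-(\epsilon_k-v_k)$ to the $D$-derivative of the log-likelihood. It contributes the martingale increment $\delta_k(\epsilon_k-v_k)$ to $s_i(t)$. Consequently,
$$-P'=\sum_k\mathbb E[v_k(1-v_k)\delta_k]\ge\sum_k\mathbb E[v_k(1-v_k)\delta_k^2]=P(1-P).$$
Integration gives $P(D)\le\sigma(-D)=p_0$. The empty graph attains this value. ∎

### Proof of Theorem 2

**Part (i), static networks.** Since $\theta<1/2$, Eq. (2) gives
$$\phi(\mathbf s)-\phi(\mathbf 0)\le-DNf_A(\mathbf s)+(1-2\theta)Nc/2.$$
The entropy of the stationary law is at most $N\log2$. Hence $\mathbb E\phi+N\log2\ge\log\sum_{\mathbf s}e^{\phi(\mathbf s)}\ge\phi(\mathbf 0)$, and
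$$\bar f_A\le d/d^*+(\log2)/D.$$

Conversely, a pair joined with weight $\omega>d^*$ holds $(A,A)$ with probability tending to one as $\beta\to\infty$. Place a fraction arbitrarily close to $\min\{1,d/\omega\}$ of the population in such pairs, and let $\omega\downarrow d^*$.

**Part (i), dynamic networks.** In stationarity, $\langle f_A\rangle$ equals the probability that the revising individual chooses $A$. If its current degree is below $(1-\varepsilon)\Delta/\alpha_A$, it does so with probability at most $\sigma(-\varepsilon D)$. Markov's inequality gives
$$F_{\rm dy}\le\sigma(-\varepsilon D)+\frac{\alpha_Ad}{(1-\varepsilon)\Delta}.$$
Let $\beta\to\infty$ and then $\varepsilon\to0$.

Conversely, fix $d'>\Delta/\alpha_A$. Choose $0<a<p<1$ with $d'(\alpha_Aa-\alpha_B(1-a))>\Delta$, and put $\kappa=\beta(\alpha_A+\alpha_B)d'$. For large $\beta$, we have $r(\kappa(z-\theta))>p$ for all $z\ge a$. Lemma 2 gives $F_{\rm dy}\ge\rho p$ whenever $\rho<\min\{1,d/d'\}$. After taking $\beta\to\infty$, let $p\uparrow1$ and $d'\downarrow\Delta/\alpha_A$.

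**Part (ii), static networks.** Up to a constant,
$$\phi(\mathbf s)=\frac12\sum_{i<j}w_{ij}\mathbf 1\{s_i=s_j\}+\sum_ih_is_i,\qquad h_i=\frac\beta2(\alpha_A-\alpha_B)(d_i-d^*).$$
We use the Edwards–Sokal coupling [17]. Given $\mathbf s$, open each edge whose ends agree, independently with probability $1-e^{-w_{ij}/2}$. Given the open edges, each open cluster $Q$ holds a common option, which is $A$ with probability $\sigma(\sum_{i\in Q}h_i)$.

Thus a cluster whose members have mean degree at least $d^*$ holds $B$ with probability at least $1/2$. In any other cluster, at least half the members have $d_i\le2d^*$.

Let $\ell$ be the fraction of individuals with $d_i\le2d^*$. If $\ell\le1/4$, clusters of the first kind cover at least half the population, so $1-\bar f_A\ge1/4$. If $\ell>1/4$, note that each individual with $d_i\le2d^*$ holds $B$ with probability at least $\sigma(D-2\beta\alpha_Ad^*)$. Eq. (6) follows in both cases.

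**Part (ii), dynamic networks.** The condition on $\beta$ says that $p_0>\theta$. Choose $a\in(\theta,p_0)$. For any $p\in(a,1)$, Lemma 2 applies with $\rho=1$ and a sufficiently large $\kappa$. Hence $F_{\rm dy}\to1$ as $d\to\infty$. ∎

### Proof of Theorem 3

Here $\theta=0$ and $D>0$, and $d<d^*$ means $c<2D$. We write $q=1-p$, and abbreviate $x(p)$ and $b(x(p))$ to $x$ and $b$ where no confusion arises. We use the identity
$$\frac{pq}{p-p_0}=q+\frac1{e^x-1}\tag{A.3}$$
and the standard expansions
$$1-2b(x)=\sum_{n\ge1}\frac{4x}{x^2+4\pi^2n^2},\qquad \frac1x-\frac1{\sinh x}=\sum_{n\ge1}\frac{(-1)^{n-1}2x}{x^2+\pi^2n^2}.\tag{A.4}$$
In particular, $0<b<1/2$.

**Step 1: the mean-field curve.** Differentiation gives
$$p^3C''=q^{-2}-4q^{-1}+2x,\qquad (p^3C'')'=\frac{2(1-3pq)}{pq^3}>0.$$
Since $p_0<1/2$, the function $C''$ is first negative and then positive on $(p_0,1)$.

Put $M=(p-p_0)C'-C$. Then $M(p_0)=0$, $M'=(p-p_0)C''$, and $M\to\infty$ as $p\to1$. So $M$ has one zero $p_1$ in $(p_0,1)$, and is negative before it and positive after it. By Eq. (A.3), $M$ has the sign of $b-2q$.

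It follows that $p_1$ is the root described in Section 4 and that $p_1>3/4$. Moreover, $p_1$ minimizes $C(p)/(p-p_0)$, and $C',C''>0$ on $[p_1,1)$.

Let $\Phi$ denote the right side of Eq. (8). By the above, $\Phi$ is increasing, concave and differentiable, and $p\le\Phi(C(p))$ for all $p\in(p_0,1)$.

For $p\ge p_1$, we have $C(z)<C(p)$ for $z$ slightly below $p$, that is, $r(C(p)z)>z$. Apply Lemma 2 with $\kappa=C(p)$. Together with the continuity of $\Phi$, it gives $F_{\rm dy}\ge\Phi$.

**Step 2: the dynamic upper bound.** Fix $c>0$, and set
$$c_*=\max\{c,c_1\},\qquad p_*=\Phi(c_*),\qquad x_*=x(p_*)=c_*p_*.$$
The tangent to $\Phi$ at $c$ also touches it at $c_*$. Let its intercept be $\mu\in[p_0,1)$ and its slope $\lambda>0$. Then
$$p(p-\mu)/x(p)\le\lambda\quad\text{on }(p_0,1),\ \text{with equality at }p_*.\tag{A.5}$$

Let $R$ be the least concave majorant of $r$ on $[0,\infty)$. It is linear up to a point of tangency $x_T$ and equals $r$ afterwards. Since $X_i\ge0$, Jensen's inequality gives $\mathbb E\,r(X_i)\le R(\mathbb EX_i)$. By Lemma 1, the bound $F_{\rm dy}(c)\le\Phi(c)$ will follow from
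$$K\le2\lambda\ \text{ on }[0,\infty]^2,\quad\text{with equality only at }(x_*,x_*).\tag{A.6}$$
Here $g(\infty)=0$ and $R(\infty)=1$.

The quotient $(R(x)-\mu)/x$ is nondecreasing on $(0,x_T]$, is positive for large $x$, and tends to zero. It therefore attains a positive maximum at some $x_\mu\ge x_T$. On $[p_\mu,1)$, where $p_\mu=r(x_\mu)$, define
$$\gamma=\frac{p-\mu}{x(p)},\qquad \eta=-\frac{\gamma'}\gamma,\qquad \zeta=pq\eta=\frac1x-\frac{pq}{p-\mu}.$$
Since $\mu\ge p_0$, Eq. (A.3) gives $\zeta\le b-q$. Differentiating $\eta$, we find
$$(pq)^2\eta'=\frac{2p-1-2\zeta}x+\zeta^2\ge\frac{1-2b}x+\zeta^2>0.$$
As $\eta(p_\mu)=0$, we have $0\le\zeta\le b-q$, and $\gamma$ decreases. Hence $g(x)=\gamma(r(x))$ for $x\ge x_\mu$, and $g$ is constant on $[0,x_\mu]$.

We claim that $\gamma^2$ is a strictly concave function of $p^2$. Since $-d(\gamma^2)/d(p^2)=\eta\gamma^2/p$, it suffices to show that $\eta'-2\eta^2-\eta/p>0$. The bounds above give
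$$(pq)^2\Big(\eta'-2\eta^2-\frac\eta p\Big)\ge\frac{1-2b}x-\zeta(\zeta+q)\ge\frac{1-2b}x-b(b-q).$$
Because $D>0$, we have $q>1/(1+e^x)$, and so $b-q<1/x-1/\sinh x$. There are two cases.

- If $x\ge3$, then $b<1/3$, and $(1-2b)/x>b/x>b(b-q)$.
- If $x\le3$, Eq. (A.4) gives $1-2b\ge2x/15$ and $b-q\le2x/(x^2+\pi^2)$. Therefore
$$b(b-q)\le\Big(\frac12-\frac x{15}\Big)\frac{2x}{x^2+\pi^2}<\frac2{15}\le\frac{1-2b}x.$$
The strict inequality holds because $2x^2-\frac{15}2x+\pi^2$ has negative discriminant.

This proves the claim.

The product $p\gamma(p)$ has positive derivative at $p_\mu$ and tends to zero at $1$. It has an interior maximizer $\tilde p$, with value $\tilde\lambda\le\lambda$ by Eq. (A.5). The tangent inequality for $\gamma^2$ at $\tilde p^{\,2}$ reads
$$\frac{g(x)^2}{\gamma(\tilde p)^2}+\frac{R(x)^2}{\tilde p^{\,2}}\le2\qquad(x_\mu\le x\le\infty),$$
with equality only at $x(\tilde p)$. It extends to $x<x_\mu$, where $g$ is constant and $R$ is smaller.

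By the Cauchy–Schwarz inequality, $K\le2\tilde\lambda$, with equality only if both arguments equal $x(\tilde p)$. But Eq. (A.5) gives $K(x_*,x_*)\ge2\lambda$. Thus $\tilde\lambda=\lambda$ and $\tilde p=p_*$. This proves Eqs. (A.6) and (8), and also shows that $R(x_*)=p_*$.

**Step 3: budgets at which static networks suffice.** Let $c>\max\{c_1,2D\}$. On a large evenly weighted complete graph of scaled degree $c$, the frequency concentrates on the maximizers of $H(z)-Dz+cz^2/2$. In the variable $z-1/2$, this is an even function plus a linear term with coefficient $c/2-D>0$.

Every maximizer is therefore a fixed point of $z\mapsto r(cz)$ in $[1/2,1]$. This map is concave there and exceeds $1/2$, so its only fixed point there is $\Phi(c)$.

By continuity, $F_{\rm st}=\Phi$ on $[\max\{c_1,2D\},\infty)$. If $c_1\ge2D$, concavity of $F_{\rm st}$ extends the equality to all $c$.

**Step 4: the strict gap.** Suppose that $c_1<2D$ and $0<c<2D$, so that $c_*<2D$. Assume that some sequence of static networks within the budget has $\bar f_A\to\Phi(c)$. Below, $o(N)$ denotes a term whose ratio to $N$ tends to zero along this sequence.

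Let $m_i=\mathbb Es_i$ and $x_i=\sum_jw_{ij}m_j$ in stationarity. Then $m_i=\mathbb E\,r(X_i)\le R(x_i)$, and
$$N(\bar f_A-\mu)\le\sum_{i,j}w_{ij}g(x_i)m_j\le\frac12\sum_{i,j}w_{ij}K(x_i,x_j)\le\lambda\sum_{i,j}w_{ij}\le\lambda Nc.$$
The two ends differ by $o(N)$, so each inequality has slack $o(N)$. In particular, $\sum_{i,j}w_{ij}=Nc-o(N)$.

Fix a small $\varepsilon>0$, and let
$$W=\{i:|x_i-x_*|\le\varepsilon,\ |m_i-p_*|\le\varepsilon\}.$$
The function $K$ is continuous on the compact set $[0,\infty]^2$. By Eq. (A.6) and the third inequality, the edges having an end with $|x_i-x_*|>\varepsilon$ carry weight $o(N)$.

On the remaining edges, $g(x_i)$ is bounded away from zero. The second inequality then gives $\sum w_{ij}(R(x_j)-m_j)=o(N)$ over these edges. Also $|R(x_j)-p_*|\le\varepsilon/4$ there, because $R$ is $1/4$-Lipschitz. Hence the edges not contained in $W$ carry weight $o(N)$. It follows that
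$$|W|(x_*+\varepsilon)\ge\sum_{i\in W}x_i\ge(p_*-\varepsilon)Nc-o(N).\tag{A.7}$$

Let $\mathbf s^W$ be obtained from $\mathbf s$ by reversing the options in $W$. This map is a bijection, so $\mathbb Ee^{\phi(\mathbf s^W)-\phi(\mathbf s)}=1$. Jensen's inequality gives $\mathbb E[\phi(\mathbf s)-\phi(\mathbf s^W)]\ge0$. Since $s_is_j-(1-s_i)(1-s_j)=s_i+s_j-1$, we obtain
$$D|W|(2p_*-1-2\varepsilon)\le(2p_*-1+2\varepsilon)\,Nc/2+o(N).\tag{A.8}$$
Combine Eqs. (A.7) and (A.8), pass to the limit, and let $\varepsilon\to0$. As $p_*>1/2$, the result is $2D\le x_*/p_*=c_*$, a contradiction. Therefore $F_{\rm st}(c)<\Phi(c)$.

**Step 5: the critical intensity.** It remains to decide when $c_1\ge2D$. For $p=\sigma(v)$ with $v>0$, the inequality $C(p)\ge2D$ is equivalent to $v\coth(v/2)\ge D$. The function $v\coth(v/2)$ increases from $2$ to infinity. Thus $c_1\ge2D$ whenever $D\le2$.

For $D>2$, write $D=v\coth(v/2)$ and $\hat p=\sigma(v)$. Then $c_1\ge2D$ if and only if $\hat p\le p_1$. By Step 1, this means $b(\hat x)\le2(1-\hat p)$, where $\hat x=D+v=2v/(1-e^{-v})$. Since $\hat x(1-\hat p)=v/\sinh v$, the condition becomes
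$$\frac{\hat x}{e^{\hat x}-1}+\frac{2v}{\sinh v}\ge1.$$
The left side decreases strictly in $v$, from a value above $2$ to zero. Hence Eq. (7) has a unique root, and $c_1\ge2D$ if and only if $D\le D_c$. Steps 3 and 4 now give the second assertion of the theorem. ∎

### Proof of Corollary 3

If $D\le0$, Theorem 1 applies. If $D>0$, then $p_1>1/2$ gives $c_1>D$. For $c\ge c_1$, Step 3 yields $F_{\rm st}(2c)=\Phi(2c)\ge\Phi(c)$. The inequality extends to $c\le c_1$, because $\Phi$ is linear there, $F_{\rm st}$ is concave, and both equal $p_0$ at zero. Eq. (5), with $\alpha_B=0$ and small $d$, excludes every smaller factor. ∎

## References

[1] Y. Liu, X. Chen, Evolutionary dynamics of collective decision-making with local social influence on static and dynamic networks, arXiv:2607.27233 (2026).

[2] M. C. Couto, S. Giaimo, C. Hilbe, Introspection dynamics: a simple model of counterfactual learning in asymmetric games, New J. Phys. 24 (2022) 063010.

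[3] L. E. Blume, The statistical mechanics of strategic interaction, Games Econ. Behav. 5 (1993) 387–424.

[4] A. Li, S. P. Cornelius, Y.-Y. Liu, L. Wang, A.-L. Barabási, The fundamental advantages of temporal networks, Science 358 (2017) 1042–1046.

[5] Q. Su, A. McAvoy, J. B. Plotkin, Strategy evolution on dynamic networks, Nat. Comput. Sci. 3 (2023) 763–776.

[6] Y. Zhang, S. H. Strogatz, Designing temporal networks that synchronize under resource constraints, Nat. Commun. 12 (2021) 3273.

[7] S. A. Mengiste, D. Battaglia, Dynamic functional connectivity resolves brain integration-segregation trade-off under costly links, arXiv:2604.11608 (2026).

[8] Y. Zhang, M. M. Vasconcelos, On the role of network structure in learning to coordinate with bounded rationality, arXiv:2403.15683 (2024).

[9] Z. Wang, E. Akyol, M. M. Vasconcelos, Learning to coordinate over networks with bounded rationality, arXiv:2604.07751 (2026).

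[10] C. J. Thompson, Upper bounds for Ising model correlation functions, Commun. Math. Phys. 24 (1971) 61–66.

[11] C. Carlson, E. Davies, A. Kolla, W. Perkins, Computational thresholds for the fixed-magnetization Ising model, arXiv:2111.03033 (2021).

[12] R. B. Griffiths, C.-Y. Weng, J. S. Langer, Relaxation times for metastable states in the mean-field model of a ferromagnet, Phys. Rev. 149 (1966) 301–305.

[13] D. Angeli, R. Amrit, J. B. Rawlings, On average performance and stability of economic model predictive control, IEEE Trans. Autom. Control 57 (2012) 1615–1626.

[14] T. G. Kurtz, Solutions of ordinary differential equations as limits of pure jump Markov processes, J. Appl. Probab. 7 (1970) 49–58.

[15] M. Benaïm, J. W. Weibull, Deterministic approximation of stochastic evolution in games, Econometrica 71 (2003) 873–903.

[16] E. F. Moore, C. E. Shannon, Reliable circuits using less reliable relays, J. Franklin Inst. 262 (1956) 191–208.

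[17] R. G. Edwards, A. D. Sokal, Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm, Phys. Rev. D 38 (1988) 2009–2012.
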